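\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\S{\mathbb{S}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\fe}{f_\varepsilon^\star}
\newcommand{\hp}{\widehat p}

\title{A short proof of adaptive rates for circular regression with errors in variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen and Pham Ngoc stated pointwise convergence rates for adaptive estimators of a circular regression function whose covariate is observed with error. We analyse their selection rule by one geometric inequality and one deviation bound, with no case analysis and with a smaller tuning constant. Their main theorem, on circular covariates and Sobolev classes, is false as printed. We prove that its rates hold at almost every point, that they hold at every point with half a derivative less, and that no estimator avoids this loss. The same argument covers linear covariates and H\"older classes, under a condition that removes boundary effects.
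\end{abstract}

\section{Introduction}

Let $(Z_1,\Theta_1),\dots,(Z_n,\Theta_n)$ be independent copies of a pair $(Z,\Theta)$ satisfying
$$
\Theta=m(X)+\zeta \quad(\mathrm{mod}\ 2\pi),\qquad Z=X+\varepsilon .
$$
The response $\Theta$ is an angle. The unobserved covariate $X$ has a density $f_X$ on the circle $\S^1$ or on $[0,1]$. The error $\varepsilon$ has a known density $f_\varepsilon$ and is independent of $(X,\Theta)$. The aim is to recover the mean direction $m(x)$ at a point $x$ without knowing its smoothness.

Kernel estimators for circular responses were studied by Di Marzio, Panzera and Taylor \cite{DPT}, and versions with measurement error appear in \cite{DFT} and \cite{WH}. Adaptive rates for error-free covariates are due to Nguyen, Pham Ngoc and Rivoirard \cite{NPR}. The work closest to ours is that of Nguyen and Pham Ngoc \cite{NP}, who combine deconvolution with a Goldenshluger--Lepski rule (see \cite{GL} and \cite{CL}). Their main result is Theorem~3.4, for circular predictors, and Theorem~4.8 is its analogue for linear ones. We know of no other proof of these results.

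The proof in \cite{NP} has five stages. It bounds the variance through a double Fourier sum, applies Bernstein's inequality to two families of estimators, derives an oracle inequality in probability, and turns this into a rate in probability. Following \cite{NPR}, it then treats the branches of $\mathrm{atan2}$ in three cases with subcases, once $n$ is large enough for the relevant signs to be estimated correctly.

We replace the last and longest stage by a two-line inequality valid for every sample. The problem then becomes one of mean squared error, and both intermediate statements in probability can be dropped. We fix one deterministic level and bound the deviations of only those differences which the rule examines at that level. The variance bound is Parseval's identity. The resulting proof, in Sections~\ref{pf:lemma} and~\ref{pf:main}, quotes no statistical result. It lowers the required tuning constant from $576$ to $9$, and the sample size from which it applies does not depend on the value of $m(x)$.

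The ingredients are classical. The geometric inequality is that of Massera and Sch\"affer \cite{MS}; see also Dunkl and Williams \cite{DW}. The deviation bound is the usual Bernstein--Chernoff computation. The comparison of the selected level with a fixed one is due to Goldenshluger and Lepski \cite{GL}, and we use the form with centred differences given by Bertin, Lacour and Rivoirard \cite[Section~2.1]{BLR}.

Theorem~3.4 of \cite{NP} cannot be proved exactly as printed, and our statements differ from it in three ways.
\begin{enumerate}
\item Its proof takes the pointwise bias at level $L$ over a Sobolev class to be of order $L^{-\beta}$, whereas the correct order is $L^{1/2-\beta}$. We obtain the printed rates at every point where the former bound holds (Theorem~\ref{thm:main}), which includes almost every point (Corollary~\ref{cor:sobolev}). At a prescribed point no estimator attains them over the whole class (Proposition~\ref{prop:lower}).
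\item For supersmooth noise, the level must be multiplied by a constant smaller than one. Otherwise the estimator can be inconsistent (Proposition~\ref{prop:lower}).
\item The constant in Theorem~\ref{thm:main} depends on the lower bound assumed for $f_X$. This factor is left out in \cite[Section~6.1.3]{NP}.
\end{enumerate}
For linear predictors we need an additional hypothesis, discussed in Remark~\ref{rem:linear}.

Section~\ref{sec:frame} introduces the loss and the geometric inequality. The results are stated in Section~\ref{sec:circ} for circular predictors and in Section~\ref{sec:lin} for linear ones. Section~\ref{sec:proofs} contains the proofs.

\medskip
\textit{Notations.} We set $f^\star(t)=\int f(y)e^{\ii ty}dy$, with $t\in\Z$ on the circle and $t\in\R$ on the line. The norms $\|\cdot\|_q$ refer to counting measure on $\Z$ and to Lebesgue measure otherwise. We write $u\precsim v$ if $u\le Cv$ with $C$ independent of $n$ and of the levels or bandwidths, and $u\approx v$ if also $v\precsim u$. Finally, $\mathrm{atan2}(z_1,z_2)=\arg(z_2+\ii z_1)$, and $\arg 0$ is given any fixed value.

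\section{Regression with a circular response}\label{sec:frame}

The loss is
$$
d_c(\theta,\theta')=1-\cos(\theta-\theta')=\tfrac12|e^{\ii\theta}-e^{\ii\theta'}|^2\le 2 .
$$
Put $m_1(x)=\E(\sin\Theta\mid X=x)$, $m_2(x)=\E(\cos\Theta\mid X=x)$ and
$$
p_j=m_jf_X\quad(j=1,2),\qquad p=p_2+\ii p_1 .
$$
As in \cite{NP}, the target is $m(x)=\mathrm{atan2}(m_1(x),m_2(x))=\arg p(x)$, and $\zeta$ need not be independent of $X$. The following is in force throughout.

\begin{assumption}\label{ass:basic}
On the domain of $X$, we have $(m_1,m_2)\ne(0,0)$ and $f_X\ge\delta_X>0$.
\end{assumption}

The bounds in \cite{NP} involve $\delta$, the smallest nonzero number among $|m_1(x)|$ and $|m_2(x)|$. We use the mean resultant length $\varrho=(m_1(x)^2+m_2(x)^2)^{1/2}$, for which
\begin{equation}\label{eq:rho}
\delta\le\varrho\le1,\qquad |p(x)|\ge\delta_X\varrho .
\end{equation}
The geometry of the response enters the upper bounds only through the next lemma.

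\begin{lem}\label{lem:angle}
For all complex numbers $z$ and $z_0\neq0$,
$$
d_c(\arg z,\arg z_0)\le \frac{2|z-z_0|^2}{|z_0|^2}.
$$
\end{lem}

\section{Circular predictor}\label{sec:circ}

\subsection{Model and assumptions}

In this section $X,\varepsilon\in\S^1$ and $Z=X+\varepsilon$ modulo $2\pi$. The Sobolev class $\mathcal W(\beta,S)$ consists of the functions $f$ with
$$
\|f\|_{W_\beta}^2:=\sum_{l\in\Z}(1+l^2)^\beta|f^\star(l)|^2\le S^2 .
$$

\begin{assumption}\label{ass:noise}
The noise is of one of two types:
\begin{align*}
&\text{ordinary smooth (OS):} && |\fe(l)|\approx(1+|l|)^{-\nu}, && \nu>1;\\
&\text{supersmooth (SS):} && |\fe(l)|\approx(1+|l|)^{c}e^{-b|l|^a}, && a,b>0,\ c\in\R,
\end{align*}
with implied constants independent of $l$.
\end{assumption}

\subsection{Preliminary estimators}

Fix $x$. For a finitely supported weight $w$ on $\Z$ with $w(-l)=\overline{w(l)}$, define the real function
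\begin{equation}\label{eq:phi}
\phi_w(z)=\frac1{2\pi}\sum_{l\in\Z}\frac{w(l)}{\fe(l)}e^{\ii l(z-x)}
\end{equation}
and the statistics
$$
\hp_1[w]=\frac1n\sum_{k=1}^n\sin(\Theta_k)\phi_w(Z_k),\qquad
\hp_2[w]=\frac1n\sum_{k=1}^n\cos(\Theta_k)\phi_w(Z_k).
$$
They are linear in $w$. Since $\varepsilon$ is independent of $(X,\Theta)$,
\begin{equation}\label{eq:mean}
\E\,\hp_j[w]=\frac1{2\pi}\sum_{l\in\Z}w(l)p_j^\star(l)e^{-\ii lx}.
\end{equation}
The projection estimators of \cite{NP} are $\hp_{j,L}=\hp_j[w_L]$ with $w_L(l)=\mathbf 1_{\{|l|\le L\}}$. The mean of $\hp_{j,L}$ is the Fourier partial sum of $p_j$ of order $L$ at $x$, which we denote by $p_{j,L}(x)$.

\subsection{Adaptive estimation}

Set
\begin{equation}\label{eq:MUv}
M_L=\frac{\|w_L/\fe\|_1}{2\pi},\qquad
U_L=\frac{\|w_{2L}/\fe\|_2^2}{(2\pi)^2},\qquad
v_L=\min\{M_L^2,\ \|\fe\|_1U_L\}.
\end{equation}
For OS noise we use the rule of \cite{NP} unchanged. With tuning constants $c_{0,1},c_{0,2}$, it reads
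\begin{equation}\label{eq:rule}
\begin{gathered}
\mathcal L=\{1\le L\le n:\ M_L^2\log n\le nU_L\},\qquad
\sigma_j(L)=\sqrt{c_{0,j}\,v_L\log (n)/n},\\
A_j(L)=\max_{L'\in\mathcal L}\Big\{\big|\hp_j[w_{L'}]-\hp_j[w_Lw_{L'}]\big|-\sigma_j(L')\Big\}_+,\\
\hat L_j\in\operatorname*{argmin}_{L\in\mathcal L}\{A_j(L)+\sigma_j(L)\}.
\end{gathered}
\end{equation}
Here $w_Lw_{L'}=w_{\min(L,L')}$, and $\sigma_j(L)^2$ is the quantity called $V(n,L)$ in \cite{NP}. For SS noise we fix $\tau\in(0,1)$ and take
\begin{equation}\label{eq:SS}
\hat L_1=\hat L_2=\Big\lfloor\Big(\frac{\tau\log n}{2b}\Big)^{1/a}\Big\rfloor .
\end{equation}
The level in \cite{NP} corresponds to $\tau=1$. In both cases the final estimator is
$$
\widehat m(x)=\mathrm{atan2}\big(\hp_{1,\hat L_1},\hp_{2,\hat L_2}\big).
$$

\subsection{Rates of convergence for $m$}

For $s>0$, let
$$
\psi_n(s)=\Big(\frac{\log n}{n}\Big)^{\frac{s}{2s+2\nu+1}}\quad\text{(OS)},\qquad
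\psi_n(s)=(\log n)^{-s/a}\quad\text{(SS)}.
$$
Theorem~3.4 of \cite{NP} asserts that if $p_j\in\mathcal W(\beta_j,S_j)$, then the risk is at most $C\delta^{-2}\max_j\psi_n^2(\beta_j)$ for large $n$. In the OS case it requires $c_{0,j}\ge 64(2+q)^2$ for some $q\ge1$. The maximum equals $\psi_n^2(\beta)$ with $\beta=\min(\beta_1,\beta_2)$, so one smoothness index is enough.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass:noise} hold, with $c_{0,1},c_{0,2}\ge9$ in the OS case. Suppose that for some $s,S>0$ and $L_0\ge1$,
\begin{equation}\label{eq:bias}
|p_{j,L}(x)-p_j(x)|\le SL^{-s}\qquad(L\ge L_0,\ j=1,2).
\end{equation}
Then, for $n\ge n_0$,
$$
\E\,d_c(\widehat m(x),m(x))\le\frac{C}{\varrho^2}\,\psi_n^2(s)\le\frac{C}{\delta^2}\,\psi_n^2(s).
$$
The constant $C$ depends only on $s,S,f_\varepsilon,\delta_X$ and the tuning constants, and it tends to $0$ with $S$. The threshold $n_0$ depends only on these quantities and on $L_0$.
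\end{thm}

The argument of \cite{NP} uses the Sobolev hypothesis only through the bound $\sum_{|l|\ge L}|p_j^\star(l)|\precsim L^{-\beta_j}$. This bound implies \eqref{eq:bias} with $s=\beta$, so Theorem~\ref{thm:main} gives the printed rate wherever that argument applies. The bound does not follow from the Sobolev hypothesis, because the factor $(\sum_{|l|\ge L}(1+l^2)^{-\beta})^{1/2}$ in \cite[Section~6.1.1]{NP} has order $L^{1/2-\beta}$. Under the Sobolev hypothesis alone we have the following.

\begin{cor}\label{cor:sobolev}
Let the noise and the tuning constants be as in Theorem~\ref{thm:main}. Let $p_j\in\mathcal W(\beta_j,S_j)$ and $\beta=\min(\beta_1,\beta_2)>0$.
\begin{enumerate}
\item If $\beta>1/2$ and the $p_j$ are taken continuous, the conclusion of Theorem~\ref{thm:main} holds at every $x$ with $s=\beta-1/2$, uniformly over $x$ and over the classes.
\item For almost every $x$, we have $\E\,d_c(\widehat m(x),m(x))=o(\psi_n^2(\beta))$. At these points the inequality of \cite[Theorem~3.4]{NP} therefore holds for large $n$, with any positive constant.
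\end{enumerate}
\end{cor}

The loss of half a derivative is familiar in pointwise density deconvolution (see \cite{BC}). The next result shows that neither of our first two corrections can be omitted, even if $C$ and $n_0$ may depend on the unknown law. It is not used in the upper bounds.

\begin{proposition}\label{prop:lower}
\leavevmode
\begin{enumerate}
\item Let Assumption~\ref{ass:noise} hold, and fix $\beta>1/2$, $S>0$ and $x\in\S^1$. Let $r_n>0$ satisfy
$$
r_n=o\big(n^{-\frac{2\beta-1}{2\beta+2\nu}}\big)\quad\text{(OS)},\qquad
r_n=o\big((\log n)^{-\frac{2\beta-1}{a}}\big)\quad\text{(SS)}.
$$
For every sequence of estimators $\widetilde m_n$ there is a law of $(X,\Theta)$, satisfying Assumption~\ref{ass:basic} and $p_1,p_2\in\mathcal W(\beta,S)$, such that
$$
\limsup_{n\to\infty}\ r_n^{-1}\,\E\,d_c(\widetilde m_n,m(x))=\infty .
$$
This applies in particular to $r_n=\psi_n^2(\beta)$.
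\item If $\fe(l)=e^{-b|l|}$ and $\tau=1$ in \eqref{eq:SS}, then $\widehat m(x)$ is inconsistent for a law with constant $p_1$ and $p_2$.
\end{enumerate}
\end{proposition}

Thus the rate in the first part of Corollary~\ref{cor:sobolev} is optimal for SS noise, and optimal up to a power of $\log n$ for OS noise.

\section{Linear predictor}\label{sec:lin}

\subsection{Model and assumptions}

Now $X\in[0,1]$ and $\varepsilon\in\R$, and we extend $p_1,p_2$ by zero outside $[0,1]$. Assumption~\ref{ass:noise} is imposed for all real $l$; in the SS case we need only its lower bound. The H\"older class $\mathcal H(\beta,\Lambda)$ consists of the functions $f$ on $(0,1)$ that are $\lfloor\beta\rfloor$ times differentiable and satisfy
\begin{equation}\label{eq:holder}
|f^{(\lfloor\beta\rfloor)}(y)-f^{(\lfloor\beta\rfloor)}(y')|\le\Lambda|y-y'|^{\beta-\lfloor\beta\rfloor}.
\end{equation}

\begin{assumption}\label{ass:kernel}
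The real kernel $K$ has order $\kappa$. That is, $\int K=1$, $\int(1+|y|)^\kappa|K(y)|dy<\infty$, and $\int y^kK(y)dy=0$ for $1\le k\le\lfloor\kappa\rfloor$. For OS noise, $(1+|t|)^\nu K^\star(t)$ is integrable and square integrable. For SS noise, $K^\star$ is supported in $[-1,1]$.
\end{assumption}

For OS noise these are the conditions of \cite{NP}. For SS noise that paper prescribes the sinc kernel, which is not integrable and so fails the order condition also imposed there. All our conditions hold, for every $\kappa$, if $K^\star$ is real, even, smooth, supported in $[-1,1]$ and equal to $1$ near $0$.

\subsection{Adaptive estimation}

To an integer $L\ge1$ we attach the bandwidth $h=1/L$, the kernel $K_h=h^{-1}K(\cdot/h)$ and the weight $w_L(t)=K^\star(t/L)$. The sums in \eqref{eq:phi} and \eqref{eq:mean} become integrals over $\R$, and $w_{2L}$ is replaced by $w_L$ in \eqref{eq:MUv}. The estimator $\widehat m(x)$ is then defined by \eqref{eq:rule} or \eqref{eq:SS}.

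Rule \eqref{eq:rule} is the one analysed in \cite[Section~6.2.2]{NP}. Its first display in Section~4.4 of that paper has $h$ in place of $h'$ in the penalty, and we follow the version used in the proof.

\subsection{Rates of convergence for $m$}

Put $\Gamma=1+\|K\|_1$ and $\mu=\min(1,\|\fe\|_1)$.

\begin{thm}\label{thm:linear}
Let $p_j\in\mathcal H(\beta_j,\Lambda_j)$ and $\beta=\min(\beta_1,\beta_2)>0$. Let Assumption~\ref{ass:kernel} hold with $\kappa\ge\max(\beta_1,\beta_2)$, and let $c_{0,1},c_{0,2}\ge9\Gamma^2/\mu$ in the OS case. Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $x\in[0,1]$, and each $p_j$ satisfies its condition \eqref{eq:holder} on all of $\R$;
\item[(b)] $x\in(0,1)$, and $K$ is a Schwartz function.
\end{enumerate}
Then, for $n\ge n_0$,
$$
\E\,d_c(\widehat m(x),m(x))\le\frac{C}{\varrho^2}\,\psi_n^2(\beta)\le\frac{C}{\delta^2}\,\psi_n^2(\beta).
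$$
Here $C$ and $n_0$ depend only on $\beta_j,\Lambda_j,K,f_\varepsilon,\delta_X$, the tuning constants and, in case (b), on $x$.
\end{thm}

\begin{remark}\label{rem:linear}
Theorem~4.8 of \cite{NP} states this rate without (a) or (b), and we do not prove it in that generality. The argument given there needs $\|p_j-K_h*p_j\|_\infty\precsim h^{\beta_j}$ on the whole line. Condition (a) provides this bound. It fails whenever $p_j$ jumps at $0$ or $1$, because $K_h*p_j$ is continuous. Case (b) allows such jumps.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Circular predictor case}

\subsubsection{Proof of Lemma~\ref{lem:angle}}\label{pf:lemma}

Write $z=|z|e^{\ii\theta}$ and $z_0=|z_0|e^{\ii\theta_0}$, with $\theta$ arbitrary if $z=0$. Then
$$
|z_0|\,|e^{\ii\theta}-e^{\ii\theta_0}|\le\big||z_0|e^{\ii\theta}-z\big|+|z-z_0|
=\big||z_0|-|z|\big|+|z-z_0|\le2|z-z_0| .
$$
Square and divide by $2|z_0|^2$. \qed

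\subsubsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

\textit{Step 1: moments.} The statistic $\hp_j[w]$ is an average of $n$ independent copies of a variable $T$ with $|T|\le|\phi_w(Z)|\le\|w/\fe\|_1/2\pi$. The density of $Z$ is at most $\|f_\varepsilon\|_\infty\le\|\fe\|_1/2\pi$, and Parseval's identity gives $\|\phi_w\|_2^2=\|w/\fe\|_2^2/2\pi$. Hence
\begin{equation}\label{eq:moments}
|w|\le|w_L|\quad\Longrightarrow\quad |T|\le M_L\ \text{ and }\ \E T^2\le v_L .
\end{equation}

This settles the SS case. At the level $L$ of \eqref{eq:SS} we have $M_L\precsim L^{1+|c|}e^{bL^a}\le L^{1+|c|}n^{\tau/2}$. By Lemma~\ref{lem:angle}, for large $n$,
$$
\E\,d_c(\widehat m(x),m(x))\le\frac4{|p(x)|^2}\Big(S^2L^{-2s}+\frac{M_L^2}{n}\Big).
$$
The first term in parentheses has order $S^2\psi_n^2(s)$, and the second decays like a power of $n$. The claim follows from \eqref{eq:rho}. From now on the noise is OS.

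\medskip
\textit{Step 2: deviations.} Fix $n\ge2$ and a deterministic $L\in\mathcal L$. For $L'\in\mathcal L$, the difference appearing in $A_j(L)$ is
$$
D_{j,L'}=\hp_j[w_{L'}(1-w_L)].
$$
Let $T$ be its summand, and put $\lambda=\sqrt{\log (n)/(nv_{L'})}$. The definition of $\mathcal L$, together with $\log n\le n$ and $\|\fe\|_1\ge\fe(0)=1$, gives $M_{L'}^2\log n\le nv_{L'}$. By \eqref{eq:moments} at level $L'$ and $c_{0,j}\ge9$,
\begin{equation}\label{eq:three}
\lambda|T|\le1,\qquad n\lambda^2\E T^2\le\log n,\qquad n\lambda\sigma_j(L')\ge3\log n .
\end{equation}
Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\E e^{\pm\lambda T}\le\exp(\pm\lambda\E T+\lambda^2\E T^2)$. Markov's inequality yields
$$
\P\big(\pm(D_{j,L'}-\E D_{j,L'})>\sigma_j(L')\big)\le\exp\big(n\lambda^2\E T^2-n\lambda\sigma_j(L')\big)\le n^{-2}.
$$
Let $\mathcal E$ be the event that $|D_{j,L'}-\E D_{j,L'}|\le\sigma_j(L')$ for $j=1,2$ and all $L'\in\mathcal L$. Then $\P(\mathcal E^c)\le4/n$.

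\medskip
\textit{Step 3: selection.} Let $B(L)$ be the largest of the numbers $|\E\hp_{j,L}-p_j(x)|$ and $|\E D_{j,L'}|$, over $j=1,2$ and $L'\in\mathcal L$. On $\mathcal E$ we have $A_j(L)\le B(L)$. Inserting $\hp_j[w_Lw_{\hat L_j}]$ and using the minimality of $\hat L_j$, we get on $\mathcal E$
$$
|\hp_{j,\hat L_j}-\hp_{j,L}|\le A_j(L)+\sigma_j(\hat L_j)+A_j(\hat L_j)+\sigma_j(L)\le2\big(B(L)+\sigma_j(L)\big).
$$
Moreover $\E(\hp_{j,L}-p_j(x))^2\le B(L)^2+v_L/n\le(B(L)+\sigma_j(L))^2$. By Minkowski's inequality,
$$
\E\big[(\hp_{j,\hat L_j}-p_j(x))^2\,\mathbf 1_{\mathcal E}\big]\le9\big(B(L)+\sigma_j(L)\big)^2 .
$$
Apply Lemma~\ref{lem:angle} on $\mathcal E$, and $d_c\le2$ on its complement. This gives
\begin{equation}\label{eq:risk}
\E\,d_c(\widehat m(x),m(x))\le\frac{18}{|p(x)|^2}\sum_{j=1}^2\big(B(L)+\sigma_j(L)\big)^2+\frac8n .
\end{equation}

\medskip
\textit{Step 4: choice of $L$.} The mean $\E D_{j,L'}$ is $0$ if $L'\le L$, and $p_{j,L'}(x)-p_{j,L}(x)$ otherwise. Thus \eqref{eq:bias}, the OS condition and the Cauchy--Schwarz inequality give respectively, for $L\ge L_0$,
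\begin{equation}\label{eq:orders}
B(L)\le2SL^{-s},\qquad U_L\precsim L^{2\nu+1},\qquad M_L^2\precsim LU_L .
\end{equation}
Take $L=\lceil(S^2n/\log n)^{1/(2s+2\nu+1)}\rceil$. For large $n$ we have $L\ge L_0$, and $L\in\mathcal L$ by the third bound. The first two bounds show that
$$
\big(B(L)+\sigma_j(L)\big)^2\precsim S^{\frac{2(2\nu+1)}{2s+2\nu+1}}\,\psi_n^2(s),
$$
with an implied constant independent of $S$. As $1/n=o(\psi_n^2(s))$, the theorem follows from \eqref{eq:risk} and \eqref{eq:rho}. \qed

\subsubsection{Proof of Corollary~\ref{cor:sobolev}}

For the first part, the Cauchy--Schwarz inequality gives \eqref{eq:bias}:
$$
|p_{j,L}(x)-p_j(x)|\le\frac{S_j}{2\pi}\Big(\sum_{|l|>L}|l|^{-2\beta}\Big)^{1/2}\le\frac{S_j}{2\pi}\sqrt{\frac2{2\beta-1}}\ L^{1/2-\beta}.
$$

For the second part, and only here, we use Carleson's theorem \cite{Carleson}: the Fourier partial sums of a square integrable function on $\S^1$ converge to it almost everywhere. Put $\alpha_l(x)=p_{j,l}(x)-p_{j,l-1}(x)$ for $l\ge1$. Then $\sum_l l^\beta\alpha_l$ is the Fourier series of a square integrable function. So for almost every $x$ we have $p_{j,L}(x)\to p_j(x)$ and $t_L:=\sum_{l>L}l^\beta\alpha_l(x)\to0$. Summation by parts gives
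$$
|p_j(x)-p_{j,L}(x)|=\Big|\sum_{l>L}l^{-\beta}(t_{l-1}-t_l)\Big|\le2L^{-\beta}\sup_{l\ge L}|t_l| .
$$
Thus \eqref{eq:bias} holds with $s=\beta$, any $S>0$, and some $L_0$ depending on $x$ and $S$. The claim follows because the constant in Theorem~\ref{thm:main} tends to $0$ with $S$. \qed

\subsubsection{Proof of Proposition~\ref{prop:lower}}

\textit{Part 1.} We combine Le Cam's two-point method (see \cite[Chapter~2]{Tsybakov}) with Baire's theorem. By rotation we may take $x=0$. Since $\beta>1/2$, there is a constant $C_\beta$ with $\|g\|_\infty\le C_\beta\|g\|_{W_\beta}$. Choose $0<\eta\le S$ with $(1+C_\beta)\eta\le1/2$, and let $\mathcal G$ be the open ball of real functions with $\|g\|_{W_\beta}<\eta$.

For $g\in\mathcal G$, let $X$ be uniform, and let $\Theta$ given $X=y$ have density
$$
\frac{1+\eta\cos\theta+g(y)\sin\theta}{2\pi}.
$$
Then $p_1=g/4\pi$ and $p_2=\eta/4\pi$ lie in $\mathcal W(\beta,S)$, and Assumption~\ref{ass:basic} holds. The target is $\theta_g=\arctan(g(0)/\eta)$, and $(Z,\Theta)$ has density
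$$
q_g(z,\theta)=\frac{1+\eta\cos\theta+(g*f_\varepsilon)(z)\sin\theta}{4\pi^2}\ge\frac1{8\pi^2}.
$$
For each $n$, the risk $R_n(g)$ of $\widetilde m_n$ is therefore continuous on $\mathcal G$.

Suppose the claim fails. Then the relatively closed sets
$$
F_N=\{g\in\mathcal G:\ R_n(g)\le Nr_n\text{ for all }n\ge2\},\qquad N\ge1,
$$
cover $\mathcal G$. By Baire's theorem, some $F_N$ contains a ball, with centre $g_0$ say. Set
$$
g_1(y)=g_0(y)+\eta'L^{-\beta-1/2}\sum_{L<l\le2L}\cos(ly).
$$
We have $\|g_1-g_0\|_{W_\beta}^2\le2\pi^25^\beta\eta'^2$, so for a small fixed $\eta'>0$ the function $g_1$ is in $F_N$ for every $L$. Also $g_1(0)-g_0(0)=\eta'L^{1/2-\beta}$, and the derivative of $\arctan$ is bounded below on $[-C_\beta,C_\beta]$. Hence $d_c(\theta_{g_0},\theta_{g_1})\approx L^{1-2\beta}$. By Parseval's identity,
$$
\chi^2:=\iint\frac{(q_{g_1}-q_{g_0})^2}{q_{g_0}}\precsim\|(g_1-g_0)*f_\varepsilon\|_2^2\precsim L^{-2\beta}\sup_{|l|>L}|\fe(l)|^2 .
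$$
Take $L=\lceil n^{1/(2\beta+2\nu)}\rceil$ for OS noise and $L=\lceil(\log (n)/b)^{1/a}\rceil$ for SS noise, so that $\chi^2\precsim1/n$.

The densities $Q_0,Q_1$ of the two samples then satisfy $\int Q_1^2/Q_0=(1+\chi^2)^n\le H$ for a constant $H\ge1$. By Markov's inequality the set $\{Q_1\le2HQ_0\}$ has $Q_1$-probability at least $1/2$, so $\int\min(Q_0,Q_1)\ge1/(4H)$. Since $\sqrt{d_c}$ is a metric,
$$
2Nr_n\ge R_n(g_0)+R_n(g_1)\ge\frac{d_c(\theta_{g_0},\theta_{g_1})}{8H}\approx L^{1-2\beta}.
$$
This contradicts the hypothesis on $r_n$.

\medskip
\textit{Part 2.} Use the law above with $g=0$. Then $m(x)=0$, and $Z$ is uniform and independent of $\Theta$. For $\tau=1$ the level $L$ satisfies $e^{2bL}\approx n$. The summand $T$ of $\hp_{1,L}$ is centred, with $|T|\precsim\sqrt n$ and, by Parseval's identity, $\E T^2\approx n$. Consequently $\E\hp_{1,L}^{\,2}\approx1$ and $\E\hp_{1,L}^{\,4}\precsim1$. Likewise $\E\hp_{2,L}^{\,2}\precsim1$. If $\widehat m(x)\to0$ in probability, then
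$$
\hp_{1,L}=|\hp_{2,L}+\ii\hp_{1,L}|\,\sin\widehat m(x)\longrightarrow0
$$
in probability. The fourth moment bound then forces $\E\hp_{1,L}^{\,2}\to0$, a contradiction. \qed

\subsection{Linear predictor case}

\subsubsection{Proof of Theorem~\ref{thm:linear}}

We follow Section~\ref{pf:main}. Steps~1 and~3 hold as written, with Plancherel's identity in place of Parseval's. In Step~2 we now have $|w_{L'}(1-w_L)|\le\Gamma|w_{L'}|$, so $|T|\le\Gamma M_{L'}$ and $\E T^2\le\Gamma^2v_{L'}$. The definition of $\mathcal L$ gives $\mu M_{L'}^2\log n\le nv_{L'}$. Thus \eqref{eq:three} holds with $\lambda=\Gamma^{-1}\sqrt{\mu\log (n)/(nv_{L'})}$, and the rest of that step is unchanged.

For OS noise, the substitution $t=Lu$ and the inequalities $L|u|\le1+L|u|\le L(1+|u|)$ give $M_L\precsim L^{\nu+1}$ and $U_L\approx L^{2\nu+1}$. This proves the last two bounds in \eqref{eq:orders}.

Only the bias remains. With $h=1/L$ and $h'=1/L'$, Fourier inversion in \eqref{eq:mean} gives
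$$
p_j(x)-\E\hp_{j,L}=(p_j-K_h*p_j)(x),\qquad \E D_{j,L'}=K_{h'}*(p_j-K_h*p_j)(x).
$$
We show that both are $O(h^{\beta_j})$, uniformly in $h'$. Step~1 (SS) or Step~4 (OS) then concludes with $s=\beta$. We use the following consequence of the moment conditions on $K$. If $Q$ is a polynomial of degree at most $\beta_j$ and
\begin{equation}\label{eq:taylor}
|g(y+z)-Q(z)|\le\Lambda|z|^{\beta_j}\quad\text{for all }z\in\R,
\end{equation}
then $|g(y)-K_h*g(y)|\le\Lambda h^{\beta_j}\int|z|^{\beta_j}|K(z)|dz$.

\medskip
\textit{Case (a).} Taylor's formula gives \eqref{eq:taylor} for $g=p_j$ at every $y$. So $\|p_j-K_h*p_j\|_\infty\precsim h^{\beta_j}$, and convolution with $K_{h'}$ costs at most a factor $\|K\|_1$.

\medskip
\textit{Case (b).} On $(0,1)$, the function $p_j$ and its derivatives up to order $\lfloor\beta_j\rfloor$ are bounded in terms of $\beta_j$ and $\Lambda_j$. Indeed, they differ by at most $\Lambda_j$ from those of the Taylor polynomial of $p_j$ at $1/2$. Since $\|p_j\|_1\le1$, that polynomial has norm at most $1+\Lambda_j$ in $L^1(0,1)$, and so has bounded coefficients.

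Choose $\eta>0$ and a smooth function $0\le\xi\le1$, compactly supported in $(0,1)$ and equal to $1$ on $[x-2\eta,x+2\eta]$. By Leibniz's rule, $\xi p_j$ is covered by case (a). The remainder $\tilde p=(1-\xi)p_j$ is bounded, satisfies $\|\tilde p\|_1\le1$, and vanishes within $2\eta$ of $x$.

Let $g$ be $\tilde p$ or $K_{h'}*\tilde p$. Then $\|g\|_\infty\le\|K\|_1\|\tilde p\|_\infty$, and for $|z|\le\eta$ and every integer $N\ge0$,
$$
|g^{(N)}(x+z)|\le\sup_{|u|\ge\eta}|(K_{h'})^{(N)}(u)|\le\eta^{-N-1}\sup_{u\in\R}|u^{N+1}K^{(N)}(u)| .
$$
So $g$ satisfies \eqref{eq:taylor} at $y=x$, with its Taylor polynomial of degree $\lfloor\beta_j\rfloor$ and a constant independent of $h'$. This follows from Taylor's formula for $|z|\le\eta$, and from the bounds on $g$ and on the coefficients for $|z|>\eta$. Therefore $|g(x)-K_h*g(x)|\precsim h^{\beta_j}$ for both choices of $g$. Adding the contributions of $\xi p_j$ and $\tilde p$ completes the proof. \qed

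\end{document}
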